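\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bt}{{\bf t}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bx}{{\bf x}}
\newcommand{\be}{{\bf e}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A Symmetry Proof of the Equivalence of the Minimum Contamination and $\beta$-Aberration Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Lin [arXiv:1409.1012 (2014)] showed that the minimum contamination and minimum $\beta$-aberration criteria put three-level orthogonal arrays in the same order when the number of factors exceeds the strength by one. They deduced this from an exact formula obtained by a long enumeration. We give a short proof in which no coefficient is evaluated. Parity forces each entry of the alias matrix to be a fixed multiple of one normalized coefficient of the indicator function, and symmetry among the factors then collects the squared entries into the $\beta$-wordlength pattern. We also recover the exact formula in a few lines, and show that with any larger number of factors some pair of arrays is ranked in opposite orders.

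\medskip
\noindent\textit{MSC subject classifications:} Primary 62K05, 62K15.

\noindent\textit{Keywords and phrases:} alias matrix, indicator function, level reversal, orthogonal array.
\end{abstract}

\section{Introduction}\label{se:intro}

When quantitative factors are screened with a fractional factorial design, the effects left out of the fitted model bias the estimates of the linear effects. The \textit{minimum contamination criterion} compares designs by the size of this bias, one polynomial order at a time. Aberration criteria compare them by a \textit{wordlength pattern} instead. It is natural to ask when the two comparisons agree.

\citet{TD} and \citet{XW} established such an agreement for two-level designs and for designs with qualitative factors, respectively. For quantitative factors, \citet{CY} expanded the \textit{indicator function} of a design in orthogonal polynomials and introduced the \textit{minimum $\beta$-aberration criterion}. \citet{TX} showed that, for arrays of strength $r$, it controls the contamination from effects of order at most $r$.

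\citet{YL} treated all orders for three-level arrays. They expressed the contamination through the coefficients of the indicator function and exhibited two 18-run designs on which the criteria disagree. Their main theorem states that the criteria are equivalent for arrays with $r+1$ factors. A revised version of their paper appeared as \citet{LYC}; our numbering and comparisons refer only to the 2014 version, which contains the one proof of the theorem that we have seen.

In this paper we prove the theorem directly from the symmetries of the design space. The behavior of polynomial contrasts under level reversal and factor permutation is well known. It was used by \citet[Theorem~3.1]{CY} to characterize geometric isomorphism, and the reversal of all factors at once underlies the mirror-symmetric designs of \citet{TX}. Passing from a triangular relation between two patterns to the equivalence of two criteria is also standard, as in \citet{TD} and \citet{XW}. Our contribution is to observe that, with $r+1$ factors, the symmetries and a comparison of degrees already yield the triangular relation.

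Section~\ref{se:bk} defines the two criteria. Section~\ref{se:th} states the equivalence theorem and the exact formulas. Section~\ref{se:comp} compares the proofs and shows that the hypotheses are needed, and Section~\ref{se:re} concludes. The proofs are in the Appendix and rely on no cited result.

\section{Background and notation}\label{se:bk}

Code the three levels as $-1,0,1$. A design $D$ is a list of $n$ points of the grid $G=\{-1,0,1\}^m$, with repetitions allowed. It is an $OA(n,3^m,r)$ if its projection onto any $r$ factors contains all level combinations equally often. As in \citet{YL}, we assume $r\geq2$. The orthonormal polynomials of one factor are
\[
c_0(x)=1,\qquad c_1(x)=\sqrt{3/2}\,x,\qquad c_2(x)=(3x^2-2)/\sqrt2 .
\]
For a \textit{word} $\bt\in\T=\{0,1,2\}^m$, put $C_\bt(\bx)=\prod_l c_{t_l}(x_l)$. The \textit{degree} of $\bt$ is $\|\bt\|_1=\sum_l t_l$, and $\|\bt\|_0$ is the number of its nonzero entries. Let $\be_l$ be the $l$th unit word and $L_l=C_{\be_l}$ the linear contrast of factor $l$.

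The $C_\bt$ form an orthonormal basis of the functions on $G$ under $\langle f,g\rangle=3^{-m}\sum_{\bx\in G}f(\bx)g(\bx)$. Since $x^3=x$ at the three levels, a polynomial of degree $d$ is a combination of the $C_\bt$ with $\|\bt\|_1\leq d$.

Let
\[
a_\bt=\frac1n\sum_{\bx\in D}C_\bt(\bx).
\]
The indicator function of $D$, which counts the occurrences of each point, is then $n3^{-m}\sum_\bt a_\bt C_\bt$. Thus $a_\bt$ is the ratio $b_\bt/b_{\bf 0}$ of \citet{CY}. The contrasts supported on a given set of factors span all functions of those factors, so $D$ has strength $r$ if and only if
\begin{equation}\label{eq:strength}
a_\bt=0\quad\text{whenever } 0<\|\bt\|_0\leq r.
\end{equation}
The $\beta$-wordlength pattern is $(\beta_1,\dots,\beta_{2m})$, where $\beta_d=\sum_{\|\bt\|_1=d}a_\bt^2$. Empty sums are zero; in particular $\beta_{2m+1}=0$.

Let ${\bf Z}_k$ be the matrix whose columns are the contrasts of degree $k$ evaluated on $D$. If a first-order model is fitted, effects $\boldsymbol\gamma_k$ of order $k\geq2$ add the bias ${\bf A}_k\boldsymbol\gamma_k$ to the estimated linear effects, where ${\bf A}_k=({\bf Z}_1^T{\bf Z}_1)^{-1}{\bf Z}_1^T{\bf Z}_k$ is the alias matrix. Strength two gives ${\bf Z}_1^T{\bf Z}_1=n{\bf I}$. Expanding $L_lC_\bu$ in the basis, we see that the entries of ${\bf A}_k$ are
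\begin{equation}\label{eq:entry}
A_{l,\bu}=\frac1n\sum_{\bx\in D}L_l(\bx)C_\bu(\bx)=\sum_{\bt\in\T}\langle L_lC_\bu,C_\bt\rangle\,a_\bt ,\qquad \|\bu\|_1=k.
\end{equation}
The contamination pattern is $(\lambda_2,\dots,\lambda_{2m})$, where
\[
\lambda_k=\operatorname{tr}({\bf A}_k^T{\bf A}_k)=\sum_{l=1}^m\sum_{\|\bu\|_1=k}A_{l,\bu}^2 .
\]
Each criterion prefers the design whose pattern is smaller at the first position where the patterns differ. The criteria are \textit{equivalent} on a class of designs if they compare every pair in the class in the same way, ties included.

\section{Equivalence of the two criteria for three-level designs}\label{se:th}

When $m=r+1$, condition (\ref{eq:strength}) leaves only the word $\bf 0$ and the words in $\{1,2\}^m$. Because $c_1$ is odd and $c_2$ is even, a word in $\{1,2\}^m$ can be read off from the parities of its contrast.

\begin{example}
Let $m=3$ and $r=2$. The product $L_1C_{112}=c_1(x_1)^2c_1(x_2)c_2(x_3)$ is even in $x_1$, odd in $x_2$ and even in $x_3$. The only word in $\{1,2\}^3$ with these parities is $212$, so $A_{1,112}$ is a fixed multiple of $a_{212}$.
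\end{example}

Moreover, a word in $\{1,2\}^m$ is determined by its degree up to a permutation of the factors. These two facts lead to a triangular relation between the patterns.

\begin{lemma}\label{le:tri}
Let $m=r+1$. There are constants $w_{k,d}$, depending only on $m$, $k$ and $d$, such that every $OA(n,3^m,r)$ satisfies
\begin{equation}\label{eq:tri}
\lambda_k=\sum_{d=m}^{2m}w_{k,d}\,\beta_d,\qquad k=2,\dots,2m.
\end{equation}
Here $w_{k,d}=0$ for $k<d-1$, and $w_{d-1,d}>0$.
\end{lemma}

The main theorem of \citet[Theorem~3.1]{YL} follows at once.

\begin{theorem}\label{th:eq}
For every $r\geq2$ and every $n$, the minimum contamination and minimum $\beta$-aberration criteria are equivalent on the class of all $OA(n,3^{r+1},r)$.
\end{theorem}

The theorem does not require the values of the constants, but they are easy to find, even for arbitrary $m$. Following \citet{YL}, let $\beta_{i,j}$ be the sum of $a_\bt^2$ over the words with $i$ ones and $j$ twos. Put
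\[
\xi_d=\sum_{\|\bt\|_1=d}\ \sum_{l:\,t_l=0}a_\bt\,a_{\bt+2\be_l}.
\]

\begin{proposition}\label{pr:exact}
For every $OA(n,3^m,r)$ and $k=2,\dots,2m$,
\begin{equation}\label{eq:exact}
\lambda_k=\sum_{i+2j=k+1}\Big(i+\frac j2\Big)\beta_{i,j}+\Big(m-\frac{k-1}2\Big)\beta_{k-1}+\sqrt2\,\xi_{k-1}.
\end{equation}
If $m=r+1$, this becomes
\begin{equation}\label{eq:r+1}
\lambda_k=\frac{3r+2-k}2\,\beta_{k+1}+\Big(r+1-\frac{k-1}2\Big)\beta_{k-1}.
\end{equation}
\end{proposition}

Equation (\ref{eq:exact}) is Proposition~3.1 of \citet{YL}. They write the weight $i+j/2$ as $(1+k-\frac32\lceil k/2\rceil)+\frac32(\lceil k/2\rceil-j)$ and split $\xi_{k-1}$ according to the number of twos in $\bt$. Equation (\ref{eq:r+1}) is their Proposition~3.2. Their coefficient of $\beta_{k+1}$ differs from ours only when $k<r$ or $k=2m$, and in those cases $\beta_{k+1}=0$.

\section{Comparison and further properties}\label{se:comp}

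\citet{YL} reach Theorem~\ref{th:eq} in three stages. They first refine $\lambda_k$ by the numbers of ones and twos in $\bu$ and evaluate each piece, which takes three cases and four binomial counts. They then add the pieces, separately for even and odd $k$. Finally they specialize to $m=r+1$ over three ranges of $k$. The proof in Appendices~\ref{ap:lemma} and~\ref{ap:theorem} has none of these stages, and it does not use the product rules of the polynomials $c_u$.

Our proof of Proposition~\ref{pr:exact} does use the same product rules as theirs. It is shorter because it finds the total weight of one $a_\bt^2$ at a time. That weight is a sum over the entries of $\bt$, so no words have to be counted.

The 18-run example of \citet{YL} shows that equivalence can fail for $r=2$ and $m=4$. In fact it fails whenever $m>r+1$, because words of equal degree can then have different weights in (\ref{eq:exact}).

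\begin{theorem}\label{th:conv}
Let $r\geq2$ and $m\geq r+2$. For some $n$ there are two $OA(n,3^m,r)$, neither of strength $r+1$, which the two criteria rank in opposite orders.
\end{theorem}

The arrays we construct have repeated runs, and for a particular $n$ the criteria may still agree. The next two remarks concern the number of levels.

\begin{remark}
Theorem~\ref{th:eq} remains true if some of the $r+1$ factors have two levels, coded $\pm1$ with $c_1(x)=x$. For such a factor, every nonzero word left by (\ref{eq:strength}) has $t_l=1$. The proof applies unchanged, with permutations restricted to the three-level factors.
\end{remark}

\begin{remark}
Theorem~\ref{th:eq} fails for four levels. Here $c_1=(-3,-1,1,3)/\sqrt5$, $c_2=(1,-1,-1,1)$ and $c_3=(-1,3,-3,1)/\sqrt5$, so that $\langle c_1c_{u-1},c_u\rangle=1,\frac45,\frac35$ for $u=1,2,3$. As in Appendix~\ref{ap:conv}, there are two $OA(n,4^3,2)$ with indicator functions proportional to $1+\varepsilon C_{113}$ and $1+\delta C_{122}$, where $1<\delta^2/\varepsilon^2<59/57$. The first nonzero terms of their $\beta$-wordlength patterns are $\beta_5=\varepsilon^2$ and $\beta_5=\delta^2$. By (\ref{eq:entry}), their first nonzero contaminations are $\lambda_4=\frac{59}{25}\varepsilon^2$ and $\lambda_4=\frac{57}{25}\delta^2$. The two rankings are therefore opposite.
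\end{remark}

\section{Concluding remarks}\label{se:re}

For three-level arrays with $m>r\geq2$, the two criteria agree at every run size exactly when $m=r+1$. The agreement rests on two properties of $\{1,2\}^m$: level reversals distinguish its words, and factor permutations act transitively on its words of each degree. Every quadratic form in the corresponding $a_\bt$ that is invariant under both operations is therefore a linear combination of the $\beta_d$. This is an elementary instance of the usual Schur's lemma argument for invariant forms. For a related result, see \citet[Theorem~4.1]{TXL}, who expressed the centered $L_2$-discrepancy of a regular $3^{m-1}$ minimum aberration design through $\beta_m$.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{le:tri}}\label{ap:lemma}

Consider the sum over $\bt$ in (\ref{eq:entry}), with $k\geq2$. The term $\bt={\bf 0}$ vanishes because $\langle L_l,C_\bu\rangle=0$. By (\ref{eq:strength}), only the words in $\{1,2\}^m$ remain. The product $L_lC_\bu$ is even or odd in each variable, so it is orthogonal to $C_\bt$ unless $C_\bt$ has the same parity in every variable. Exactly one $\bt\in\{1,2\}^m$ has these parities. The sum thus has at most one nonzero term, and we may square it term by term. This gives $\lambda_k=\sum_{\bt\in\{1,2\}^m}w_k(\bt)\,a_\bt^2$, where
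\begin{equation}\label{eq:w}
w_k(\bt)=\sum_{l=1}^m\sum_{\|\bu\|_1=k}\langle L_lC_\bu,C_\bt\rangle^2 .
\end{equation}

The weight $w_k(\bt)$ does not involve $D$. It is unchanged by a permutation of the entries of $\bt$, which only reorders the terms of (\ref{eq:w}). All words of degree $d$ in $\{1,2\}^m$ have $d-m$ twos, so they are permutations of one another and share a weight $w_{k,d}$. This proves (\ref{eq:tri}).

Let $\bt$ be such a word. If $k<d-1$, then each $L_lC_\bu$ in (\ref{eq:w}) has degree less than $d$ and is orthogonal to $C_\bt$. Hence $w_{k,d}=0$. If $k=d-1$, take $l=1$ and $\bu=\bt-\be_1$. The polynomial $c_1c_{t_1-1}$ has degree exactly $t_1$, so $C_\bt$ has a nonzero coefficient in $L_1C_\bu$. Hence $w_{d-1,d}>0$. \qed

\subsection{Proof of Theorem~\ref{th:eq}}\label{ap:theorem}

Let $D$ and $D'$ be two such arrays. If their $\beta$-wordlength patterns are equal, so are their contamination patterns, by (\ref{eq:tri}). Otherwise let $d$ be the first index with $\beta_d(D)\neq\beta_d(D')$. By (\ref{eq:strength}), $d\geq r+1\geq3$. Lemma~\ref{le:tri} gives $\lambda_k(D)=\lambda_k(D')$ for $2\leq k<d-1$, and
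\[
\lambda_{d-1}(D)-\lambda_{d-1}(D')=w_{d-1,d}\,\{\beta_d(D)-\beta_d(D')\}.
\]
Since $w_{d-1,d}>0$, both criteria prefer the same design. \qed

\subsection{Proof of Proposition~\ref{pr:exact}}

At the three levels,
\begin{equation}\label{eq:prod}
c_1c_0=c_1,\qquad c_1c_1=c_0+c_2/\sqrt2,\qquad c_1c_2=c_1/\sqrt2 .
\end{equation}
The sum over $\bt$ in (\ref{eq:entry}) therefore has a single term unless $u_l=1$, in which case it equals $a_{\bu-\be_l}+a_{\bu+\be_l}/\sqrt2$. Squaring and adding over $l$ and $\bu$, we get
\[
\lambda_k=\sum_{\bt\in\T}w_k(\bt)\,a_\bt^2+\sqrt2\,\xi_{k-1},
\]
with $w_k(\bt)$ defined by (\ref{eq:w}) for all $\bt\in\T$.

Since $\langle L_lC_\bu,C_\bt\rangle=\langle C_\bu,L_lC_\bt\rangle$, the weight $w_k(\bt)$ is the sum of the squared coefficients of degree $k$ in $L_1C_\bt,\dots,L_mC_\bt$. Let $\bt$ have $i$ ones, $j$ twos and degree $d$. By (\ref{eq:prod}), an entry $t_l=0,1,2$ contributes $0,1,\frac12$ to $w_{d-1}(\bt)$ and $1,\frac12,0$ to $w_{d+1}(\bt)$, respectively, and nothing to any other weight. Hence $w_{d-1}(\bt)=i+j/2$ and $w_{d+1}(\bt)=m-d/2$, which proves (\ref{eq:exact}).

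If $m=r+1$, then (\ref{eq:strength}) gives $\xi_{k-1}=0$ and leaves only the term with $i+j=m$ in the first sum of (\ref{eq:exact}). For that term $i+j/2=(3m-k-1)/2$, and (\ref{eq:r+1}) follows. \qed

\subsection{Proof of Theorem~\ref{th:conv}}\label{ap:conv}

Choose a word $\bf p$ with $r+2$ ones, a word $\bf q$ with $r$ ones and one two, and a word $\bf v$ with $r+1$ twos, all other entries being zero. Each $C_\bt$ is a positive multiple of an integer-valued function, so the numbers $\varepsilon$ for which $\varepsilon C_\bt$ is rational-valued are dense in the real line. We can therefore choose small $\varepsilon,\delta,\eta>0$ with
\begin{equation}\label{eq:ratio}
1<\frac{\delta^2}{\varepsilon^2}<\frac{r+2}{r+1/2}
\end{equation}
such that $f=1+\varepsilon C_{\bf p}+\eta C_{\bf v}$ and $f'=1+\delta C_{\bf q}+\eta C_{\bf v}$ take positive rational values on $G$. Let $M$ be a common denominator of these values, and let $D$ and $D'$ have indicator functions $Mf$ and $Mf'$. Both designs have $3^mM$ runs, and their $a_\bt$ are the coefficients of $f$ and $f'$. By (\ref{eq:strength}), both have strength $r$ but not $r+1$.

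The words $\bf p$ and $\bf q$ have degree $r+2$, and $\bf v$ has larger degree. In both designs, then, $\beta_d=0$ for $1\leq d\leq r+1$, and (\ref{eq:exact}) gives $\lambda_k=0$ for $2\leq k\leq r$. By (\ref{eq:exact}) and (\ref{eq:ratio}), the next terms satisfy
\begin{align*}
\beta_{r+2}(D)&=\varepsilon^2<\delta^2=\beta_{r+2}(D'),\\
\lambda_{r+1}(D)&=(r+2)\varepsilon^2>(r+\tfrac12)\delta^2=\lambda_{r+1}(D').
\end{align*}
Thus $D$ has less $\beta$-aberration and $D'$ has less contamination. \qed

\end{document}
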